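# Dimension-Free Information-Theoretic Generalization Bounds for Adversarially Trained Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum classifiers trained against an adversary that can move each input state by $\epsilon$ in $p$-Schatten distance. Known generalization bounds that vanish with the training set size $T$ either restrict $\epsilon$ by the smallest eigenvalue of the embedding or grow polynomially with the Hilbert space dimension $d$. We show that regularized adversarial training avoids both limitations. For every embedding, every budget and $K$ classes, its generalization error is $O(\log K\sqrt{2^{I_2}/T})$ when $p=1$, where $I_2$ is the 2-Rényi mutual information between the input and its embedding. A bound free of $d$ and $\epsilon$ also holds for all $p\in[2,\infty]$. The rate $\sqrt{2^{I_2}/T}$ is optimal for the excess risk. We also prove that such a bound cannot hold for all measurements simultaneously: for $p=1$, a uniform $1/\sqrt T$ bound must contain a factor $d^{1/2-o(1)}$, even when $I_2$ is below one bit.

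## I. Introduction

*Motivation*: A quantum classifier predicts a label by measuring a state $\rho(x)$ that encodes the input $x$. Small perturbations of this state can cause errors, and a common defense is to train on the worst-case perturbed loss [4]. Without an adversary, the amount of training data needed is controlled by the information that $\rho(x)$ retains about $x$ [3]. This can remain bounded while the dimension grows exponentially with the number of qubits. We ask whether the same quantity controls learning under attack.

*Related Work*: Georgiou, Jose and Simeone [1] gave a positive answer when all eigenvalues of $\rho(x)$ are at least of order $\epsilon$. This excludes pure states and forces $\epsilon\le 2/d$. Their bound for general embeddings does not vanish with $T$, and they posed its improvement as an open problem. The best general bound known to us is due to Georgiou, Thomas, Jose and Simeone [2, Thm. 3]. For binary classifiers, it adds $O(\epsilon d^{2-1/p}/\sqrt T)$ to the non-adversarial bound. Both works bound all measurements simultaneously.

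Convex problems can be learnable even when such uniform bounds fail [5], [6]. We use this idea through the follow-the-regularized-leader method and online-to-batch conversion [7]. Regularized leaders have been applied to quantum states and measurements in [10], [11]. Our matrix weights come from adaptive gradient methods [8], [9]. The use of locally decodable codes in our lower bound is inspired by [12].

*Main Contributions*:

- For regularized adversarial training with $p=1$ or $p\ge2$, we prove bounds with no eigenvalue assumption and no dependence on $d$ or $\epsilon$. They eliminate the terms $\epsilon d/\sqrt T$ and $\epsilon d^2/\sqrt T$ that [2] incurs for $p=1$ and $p=\infty$.
- Under the eigenvalue assumption of [1], we sharpen its uniform bounds by removing the factor $\sqrt K$ from the information term.
- We show that the uniform bounds of [1] are false without that assumption, so the first result has to depend on the training rule. We also give a minimax lower bound.

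## II. Problem Formulation

This section defines the attack model and the generalization error, following [1].

### A. Quantum Classifiers Under Attack

A discrete input $x$ and a label $c\in\{1,\dots,K\}$, $K\ge2$, have an unknown joint distribution $P$. A known embedding assigns to $x$ a $d\times d$ density matrix $\rho(x)$. A classifier is a positive operator valued measure (POVM) in the set $\mathcal M=\{\Pi:\Pi_c\ge0,\ \sum_c\Pi_c=I\}$. For a budget $\epsilon>0$, its adversarial loss is
$$\ell_{p,\epsilon}(\Pi,\rho,c)=\max\{1-\mathrm{Tr}(\Pi_c\lambda):\ \lambda\ge0,\ \mathrm{Tr}\lambda=1,\ \|\lambda-\rho\|_p\le\epsilon\}.$$
This loss lies in $[0,1]$ and is convex in $\Pi$.

### B. Adversarial Generalization Error

The training set $\mathcal T=\{(x_n,c_n)\}_{n=1}^T$ is drawn i.i.d. from $P$, and we write $\rho_n=\rho(x_n)$. Let $L_{p,\epsilon}(\Pi)$ and $\widehat L_{p,\epsilon}(\Pi)$ be the averages of the adversarial loss over $P$ and over $\mathcal T$. The adversarial generalization error is
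$$\mathcal G_{p,\epsilon}(\Pi)=L_{p,\epsilon}(\Pi)-\widehat L_{p,\epsilon}(\Pi).$$

Throughout, $C$ is a universal constant whose value may change. For a Hermitian matrix, $H=H_+-H_-$ is the decomposition into positive and negative parts.

## III. Preliminaries

We recall the result to be improved. The 2-Rényi mutual information $I_2=I_2(X:Q)$ is given by
$$2^{I_2}=\Big(\mathrm{Tr}\sqrt{\textstyle\sum_xP(x)\rho(x)^2}\Big)^2,$$
and it satisfies $1\le2^{I_2}\le d\,\mathbb E\,\mathrm{Tr}\rho(x)^2\le d$.

**Assumption 1.** Every $\rho(x)$ is at least $\Delta I$, where $\epsilon\le2\Delta$ if $p=1$ and $\epsilon\le\Delta$ if $p=\infty$.

**Theorem 1 (Georgiou et al. [1]).** *Let $p\in\{1,\infty\}$, let the classes be equiprobable, and let Assumption 1 hold. With probability at least $1-\delta$, every $\Pi\in\mathcal M$ satisfies*
$$\mathcal G_{p,\epsilon}(\Pi)\le2\sqrt{\frac{2^{I_2}K}{T}}+\sqrt{\frac{2\log(2/\delta)}T}+2\epsilon d^{1-1/p}\sqrt{\frac KT}.$$

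We will use standard matrix facts from [13]. The power $y^\theta$ is operator monotone and operator concave for $0\le\theta\le1$. For $A,B\ge0$, one has $\mathrm{Tr}\sqrt{A+B}\le\mathrm{Tr}\sqrt A+\mathrm{Tr}\sqrt B$.

## IV. Generalization Bounds for Arbitrary Embeddings

This section describes the main obstacle, the training rules, and their guarantees.

### A. Key Technical Challenge

Assumption 1 makes the constraint $\lambda\ge0$ redundant, so one perturbation is optimal for all inputs of a class. In general, the optimal $\lambda$ depends on the input, and it can occupy directions in which the clean states have little weight. Treating these directions as arbitrary costs a power of $d$.

We instead derive a matrix equation that ties $\lambda$ to $\rho(x)$. It implies that the sensitivity of the loss is controlled by resolvents of the measurement applied to the clean state. We then choose regularizers whose second derivatives contain the same resolvents.

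### B. Regularized Adversarial Training

Each rule below has a compact convex parameter set $\mathcal W$, an affine map $w\mapsto\Pi(w)\in\mathcal M$, convex regularizers $\Psi_n$, and convex losses
$$f_n(w)\ge\ell_{p,\epsilon}(\Pi(w),\rho_n,c_n).\tag{1}$$
It computes $w_n$ from the first $n$ examples and returns an average:
$$w_n\in\arg\min_{w\in\mathcal W}\Big\{\Psi_n(w)+\sum_{j\le n}f_j(w)\Big\},\qquad\widehat\Pi=\frac1T\sum_{n=0}^{T-1}\Pi(w_n).\tag{2}$$
The regularizers use the matrices
$$\Omega_n=\Big(d^{-2}I+\sum_{j\le n}\rho_j^2\Big)^{1/2}.$$
No knowledge of $P$ or $I_2$ is needed.

For the first two rules, $w=(m_c,N_c,A_c)_{c=1}^K$ and $\Pi_c(w)=m_cI+N_c-A_c$. The set $\mathcal W$ is defined by $\Pi(w)\in\mathcal M$ and
$$0\le m_c\le1,\qquad \tfrac1{KT}I\le N_c\le I,\qquad0\le A_c\le I,\qquad\|A_c\|_2\le r.$$
The loss is $f_n(w)=1-m_{c_n}-\psi(N_{c_n}-A_{c_n},\rho_n)$, where
$$\psi(G,\rho)=\min\{\mathrm{Tr}(G\lambda):\ \lambda\ge0,\ \lambda-\rho\in\mathcal C\}.\tag{3}$$
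The radius $r$ and the convex set $\mathcal C$ of Hermitian matrices are given below. In both cases $\mathcal C$ contains every admissible perturbation, so (1) holds.

**Rule (a), for $p=1$.** Take $r=0$ and $\mathcal C=\{\tau:\mathrm{Tr}\tau\le0,\ \mathrm{Tr}\tau_-\le\epsilon/2\}$. With $\theta=1/\log_2(2K)$ and $h(y)=y^{1+\theta}-y^{1-\theta}$, set
$$\Psi_n=\frac1\theta\mathrm{Tr}\Big[\Omega_n\Big(2I+\sum_ch(N_c)\Big)\Big]+\sqrt T\sum_cm_c^2.$$

**Rule (b), for $2\le p\le\infty$.** Let $1/p+1/q=1$, $r=(2/\epsilon)^{q/2}$ and $\mathcal C=\{\tau:\mathrm{Tr}\tau\le0,\ \|\tau\|_p\le\epsilon\}$. With $g(y)=\log(1+T/y)$ and $\Lambda=\log(1+KT^2)$, set
$$\Psi_n=\frac1{\sqrt K}\sum_c\Big(\mathrm{Tr}\big[\Omega_n(g(N_c)+A_c^2)\big]+\sqrt T\,m_c^2+\frac{\sqrt T}{r^2}\mathrm{Tr}\big[A_c(g(N_c)+2\Lambda I)A_c\big]\Big).$$

**Rule (c), for any $p$.** Take $\mathcal W=\mathcal M$, and let $f_n$ be the adversarial loss itself. With $\eta=\min\{2\sqrt d,\ \epsilon d^{\max\{1/2,\,1-1/p\}}\}$, set
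$$\Psi_n=\sum_c\mathrm{Tr}\big[(\Omega_n+\eta\sqrt T\,I/d)\,\Pi_c^2\big].$$

### C. Main Results

**Theorem 2.** *Fix any embedding, distribution $P$, budget $\epsilon>0$ and $\delta\in(0,1)$, and let*
$$\mathcal B_0=\sqrt{\frac{2^{I_2}+\log(2/\delta)}T}.$$
*For each rule, with probability at least $1-\delta$,*
$$\mathcal G_{p,\epsilon}(\widehat\Pi)\le L_{p,\epsilon}(\widehat\Pi)-\min_{\Pi\in\mathcal M}\widehat L_{p,\epsilon}(\Pi)\le\begin{cases}C\log(2K)\,\mathcal B_0&\text{(a) } p=1,\\ C\sqrt K\log(KT)\,\mathcal B_0&\text{(b) } 2\le p\le\infty,\\ C\,(\mathcal B_0+\eta/\sqrt T)&\text{(c) } 1\le p\le\infty.\end{cases}$$

The test risk of $\widehat\Pi$ is thus compared with the best training risk of any POVM. Hoeffding's inequality at a population minimizer gives the same bounds for the excess risk $L_{p,\epsilon}(\widehat\Pi)-\min_\Pi L_{p,\epsilon}(\Pi)$, after adjusting $C$.

Parts (a) and (b) are the main contribution. For fixed $K$, part (a) matches the non-adversarial bound of [3] up to a constant, at every budget. Part (b) does so up to a logarithm. Part (c) is a more routine use of adaptive regularization [8], [9], and it avoids this logarithm for small budgets. For $p=\infty$, it recovers the term $\epsilon d/\sqrt T$ of Theorem 1 without Assumption 1 or the factor $\sqrt K$.

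When Assumption 1 holds, the uniform statement of Theorem 1 can also be improved.

**Theorem 3.** *Under Assumption 1, for arbitrary class probabilities, with probability at least $1-\delta$ every $\Pi\in\mathcal M$ satisfies*
$$\mathcal G_{p,\epsilon}(\Pi)\le2\sqrt{\frac{2^{I_2}}T}+\sqrt{\frac{2\log(2/\delta)}T}+\frac{\epsilon}{\sqrt T}\cdot\begin{cases}\sqrt{\min\{K,d\}}&p=1,\\2d&p=\infty.\end{cases}$$

## V. Lower Bounds

It was suggested in [1] that Assumption 1 only serves to simplify the derivation. For bounds that cover all POVMs, the next theorem shows that it cannot be dropped.

**Theorem 4.** *Let $\nu\ge2$ be a power of two, $l\ge2$, $n=\binom{\nu+l-2}{l-1}$ and $0<\epsilon\le1/3$. There is a problem with three equiprobable classes, $d=8\nu^l$ and $2^{I_2}<2$ for which the following holds. For every training set of size $T\le n/2$, some POVM $\Pi$ satisfies*
$$\widehat L_{1,\epsilon}(\Pi)=\min_{\Pi'\in\mathcal M}L_{1,\epsilon}(\Pi')\qquad\text{and}\qquad\mathcal G_{1,\epsilon}(\Pi)\ge\frac\epsilon{36\nu^3}.$$

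Taking $\nu=2$ and $l$ large rules out any uniform bound that depends only on $(I_2,K,\epsilon,\delta,T)$ and vanishes with $T$. Taking $T=\lfloor n/2\rfloor$ and using $n\ge\nu^{l-1}/(l-1)!$ shows that a uniform bound $F/\sqrt T$ needs
$$F\ge c_l\,\epsilon\, d^{1/2-7/(2l)}$$
for some $c_l>0$. Here $l$ can be any fixed integer.

By Theorem 2(a), the POVM of Theorem 4 minimizes the training risk to within $C\mathcal B_0$ with probability at least $1-\delta$. Hence near-optimal training risk alone does not ensure generalization.

Our last theorem applies to every training algorithm.

**Theorem 5.** *Let $p\in\{1,\infty\}$, $\epsilon\le1/5$ and $d\ge3$. There are an embedding and an input distribution, with $2^{I_2}=\Theta(d)$, such that for every $T$ and every algorithm, some conditional label distribution gives*
$$\mathbb E\,L_{p,\epsilon}(\widehat\Pi)-\min_\Pi L_{p,\epsilon}(\Pi)\ge\tfrac1{35}\min\big\{1,\sqrt{2^{I_2}/T}\big\}.$$

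For binary classification, the excess-risk rate of Theorem 2 is therefore optimal for $p=1$, and optimal up to $\log T$ for $p=\infty$.

## VI. Examples and Final Remarks

Consider a binary problem with a pure embedding whose average state has $j$-th eigenvalue $O(j^{-3})$. Then $2^{I_2}=O(1)$ in every dimension. Theorem 1 does not apply, and the bound of [2] for $p=1$ is small only when $T\gg\epsilon^2d^2$. Theorem 2 gives error $O(1/\sqrt T)$ for any number of qubits.

Uniform bounds also fail for $p=\infty$. On $l$ qubits, let $x$ be uniform on $\{1,\dots,l\}$, with an independent uniform binary label. Set $\rho(x)=(I+Z_x)/d$ and $\epsilon=1/d$, where $Z_x$ is the Pauli $Z$ on qubit $x$. Then $2^{I_2}\le2$. Given $T\le l/2$ examples, let $W$ be the product of the Pauli $X$ matrices on the unsampled qubits, and let $\Pi_{1,2}=(I\pm W)/2$.

- For a sampled $x$, the matrix $\Pi_c(I+Z_x)/2$ is a projection of rank $d/4$ that carries weight $1/2$. The adversary can remove exactly $1/4$ of weight from it, so the loss is $3/4$.
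- For an unsampled $x$, the admissible state $(I+Z_x/2\mp\sqrt3W/2)/d$ gives loss $1/2+\sqrt3/4$.

Thus $\mathcal G_{\infty,\epsilon}(\Pi)\ge(\sqrt3-1)/8$, whereas rule (c) has error $O(1/\sqrt T)$.

Several questions remain. For $1<p<2$ we have only the dimension-dependent bound (c). We do not know whether the factors $\log(2K)$ and $\sqrt K\log(KT)$ are necessary. For uniform bounds with $p=1$, the dimension exponent lies between our $1/2$ and the exponent $1$ of [2].

## Appendix A. Proof of Theorem 2

We bound the regret of (2) on every sequence of examples and then convert it into a generalization bound. Lemmas 1 and 2 concern rules (a) and (b).

### A. Tightness of the Losses

**Lemma 1.** *For every $\Pi\in\mathcal M$ there is $w\in\mathcal W$ with $f_n(w)\le\ell_{p,\epsilon}(\Pi,\rho_n,c_n)+1/T$ for all $n$.*

*Proof.* At first, require only $N_c\ge0$ as the lower bound on $N_c$. We choose $m_c$ below and set $G=\Pi_c-m_cI$, $N_c=G_+$ and $A_c=G_-$. We show that for every state $\rho$, some minimizer in (3) has $\mathrm{Tr}\tau=0$, where $\tau=\lambda-\rho$. Such a minimizer is an admissible attack, so (1) becomes an equality.

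For $p=1$, let $m_c$ be the least eigenvalue of $\Pi_c$, and let $v\in\ker G$ be a unit vector. Adding $-(\mathrm{Tr}\tau)|v\rangle\langle v|\ge0$ to $\tau$ makes it traceless. This preserves the objective and does not increase $\mathrm{Tr}\tau_-$.

For $p\ge2$, let $m_c$ be the largest $m\in[0,1]$ with $\epsilon\|(mI-\Pi_c)_+\|_q\le2$. Since $A_c\le I$ and $q\le2$, we have $\|A_c\|_2^2\le\|A_c\|_q^q\le r^2$. There are two cases.

- If $m_c=1$, then $G\le0$. Scaling down $\tau_-$ until $\tau$ is traceless preserves feasibility and does not increase the objective.
- If $m_c<1$, then $\epsilon\|A_c\|_q=2$. A minimizer with $\mathrm{Tr}\tau<0$ has value at least $-\mathrm{Tr}\lambda>-1$. By convexity, it remains optimal when the trace constraint is removed. But norm duality gives $\tau'\ge0$, supported on the range of $A_c$, with $\|\tau'\|_p=\epsilon$ and $\mathrm{Tr}(G\tau')=-2$. Its value is at most $-1$, a contradiction.

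Finally, mix this parameter with the point $(0,I/K,0)_c$, giving the latter weight $1/T$. The mixture lies in $\mathcal W$. The added point has $f_n\le1$, so convexity proves the claim. ∎

### B. An Equation for the Optimal Attack

**Lemma 2.** *Let $G=N_c-A_c$ for some $w\in\mathcal W$. Let $\rho\ge0$ be nonzero, and let $\lambda=\rho+\tau$ attain (3). There are $\kappa\ge0$, $\Theta\ge0$ and a Hermitian $B$ with $\|B\|_\infty\le3$ such that*
$$(G+\kappa I)\lambda+\Theta=B\rho.\tag{4}$$
*For $p=1$, also $B^2\le G+\kappa I$. Moreover, $|\psi(G,\rho)-\psi(G,\rho')|\le5\|\rho-\rho'\|_1$ for all nonzero $\rho,\rho'\ge0$.*

*Proof.* Note that $\|G\|_\infty\le1$. The set $\rho+\mathcal C$ contains a positive definite matrix, obtained by slightly depolarizing $\rho$. Convex duality therefore gives $Z\ge0$ with $Z\lambda=0$ such that $\tau$ minimizes $\mathrm{Tr}(B_0\tau)$ over $\mathcal C$, where $B_0=G-Z$.

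The two constraints defining $\mathcal C$ hold strictly at a small negative multiple of $I$, so they admit Lagrange multipliers. Let $\kappa\ge0$ be the multiplier of $\mathrm{Tr}\tau\le0$, so that $\kappa\,\mathrm{Tr}\tau=0$. Set $B=B_0+\kappa I$ and $\Theta=-B\tau$. Equation (4) follows from $Z\lambda=0$. We now verify the remaining properties, together with $\kappa\le2$.

*Case $p=1$.* Here $G\ge0$. Let $\xi\ge0$ be the second multiplier. Then $\tau$ minimizes
$$\mathrm{Tr}(B\tau_+)+\mathrm{Tr}((\xi I-B)\tau_-)$$
over all Hermitian matrices. This forces $0\le B\le\xi I$, $B\tau_+=0$ and $B\tau_-=\xi\tau_-$. Hence $\Theta=\xi\tau_-\ge0$. By complementary slackness,
$$-\xi\epsilon/2=\mathrm{Tr}(B_0\tau)=\mathrm{Tr}(G\tau)+\mathrm{Tr}(Z\rho)\ge-\epsilon/2.$$
Thus $\xi\le1$ and $B^2\le B\le G+\kappa I$. If $\kappa>0$, then $\mathrm{Tr}\lambda=\mathrm{Tr}\rho>0$, and $0\le\mathrm{Tr}(G\lambda)=\mathrm{Tr}(B_0\lambda)\le(1-\kappa)\mathrm{Tr}\lambda$. So $\kappa\le1$.

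*Case $p\ge2$.* Now $\tau$ minimizes $\mathrm{Tr}(B\tau)$ over the Schatten ball. If $B\ne0$, equality in Hölder's inequality gives
$$\tau=-\gamma\,\mathrm{sgn}(B)|B|^{q-1}+\tau_0,\qquad\gamma>0.\tag{5}$$
For $p<\infty$ we have $\tau_0=0$. For $p=\infty$ we have $\gamma=\epsilon$, and $\tau_0$ is supported on $\ker B$ with $\|\tau_0\|_\infty\le\epsilon$. In all cases, including $B=0$, we get $\Theta\ge0$.

Suppose that $\kappa>2$. Then $\mathrm{Tr}\tau=0$, so $\lambda\ne0$ and $\ker Z\ne\{0\}$. Every unit vector $v\in\ker Z$ has $\|B_0v\|=\|Gv\|\le1$, which implies $B\ne0$. The scalar inequality $\mathrm{sgn}(y)|y|^{q-1}\ge1-2|y-1|$ and (5) yield
$$-\tau\ge\gamma\kappa^{q-1}\big(I-2|B_0|/\kappa\big).$$
This also holds on $\ker B$ when $p=\infty$. It follows that $\langle v|\tau|v\rangle<0$ for unit $v\in\ker Z$. For $v\perp\ker Z$ we have $\lambda v=0$, so $\langle v|\tau|v\rangle\le0$. Thus $\mathrm{Tr}\tau<0$, a contradiction. We conclude that $\kappa\le2$ and $B\le3I$.

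Suppose next that $\|B\|_\infty=t>3$. Then $Bv=-tv$ for some unit vector $v$, and (5) gives $\tau v=\|\tau\|_\infty v\ne0$. The vector $z=Zv=(G+(\kappa+t)I)v$ satisfies $\lambda z=0$, so $\langle z|\tau|z\rangle\le0$. However, $z=\alpha v+v'$ with $\alpha>2$, $v'\perp v$ and $\|v'\|\le1$. This gives $\langle z|\tau|z\rangle\ge(\alpha^2-1)\|\tau\|_\infty>0$, a contradiction.

*Lipschitz bound.* In both cases $\|B_0\|_\infty\le5$. Any $\lambda'$ that is feasible for $\rho'$ satisfies
$$\mathrm{Tr}(G\lambda')\ge\mathrm{Tr}(B_0\lambda')\ge\mathrm{Tr}(B_0(\rho'+\tau))=\psi(G,\rho)+\mathrm{Tr}(B_0(\rho'-\rho)).$$
Minimizing over $\lambda'$ and exchanging $\rho$ and $\rho'$ completes the proof. ∎

### C. A Resolvent Inequality

For $N>0$, a Hermitian $H$, a matrix $W$ and $s\in\{1,2\}$, define
$$R_\mu=(N+\mu I)^{-1},\qquad\mathcal I_s(W)=\int_0^\infty\|R_\mu^{s/2}HR_\mu W\|_2\,d\mu.$$
Replacing $N$ by $N+\kappa I$ with $\kappa\ge0$ cannot increase $\mathcal I_s$, since it only removes the range $\mu<\kappa$.

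**Lemma 3.** *There are matrices $Y_1,Y_2$ with $Y_s+Y_s^\dagger\ge0$ and $NY_s+Y_s^\dagger N\ge H$ such that, for every $W$,*
$$\|N^{1/2}Y_1W\|_2\le C\,\mathcal I_1(W),\qquad\|Y_2W\|_2+\|Y_2^\dagger W\|_2\le C\,\mathcal I_2(W).$$

*Proof.* Work in an eigenbasis of $S=N^{1/2}$, with eigenvalues $a_i$. For a function $k(a,b)$, let $k[M]$ be the matrix with entries $k(a_i,a_j)M_{ij}$.

*Step 1: kernels applied to $H$.* Suppose that, for each $a>0$, the function $k(a,\cdot)$ is holomorphic for $\mathrm{Re}\,b>0$ and continuous up to the boundary away from $0$. Suppose also that $|k(a,b)|\le\gamma(a^2+|b|^2)^{-s/2}$. Cauchy's formula on the plane slit along the negative axis gives, for $y>0$,
$$k(a,\sqrt y)=\int_0^\infty\frac{\alpha(a,\mu)}{y+\mu}\,d\mu,\qquad\alpha(a,\mu)=\frac{k(a,-i\sqrt\mu)-k(a,i\sqrt\mu)}{2\pi i}.$$
Thus $k[H]=\int_0^\infty\alpha(S,\mu)HR_\mu\,d\mu$. Since $|\alpha(a,\mu)|\le\frac\gamma\pi(a^2+\mu)^{-s/2}$, we obtain
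$$\|k[H]W\|_2\le\tfrac\gamma\pi\,\mathcal I_s(W).\tag{6}$$

*Step 2: positive parts.* Define the Hermitian matrix $D=(2/(a+b))^s[H]$. For $\mathrm{Re}\,b\ge0$ and real $t$, we have $|a+b|^2\ge a^2+|b|^2$ and $|b^{-it}|\le e^{\pi|t|/2}$. Since $D_+^2\le D^2$, (6) implies
$$\|D_+S^{-it}W\|_2\le\|DS^{-it}W\|_2\le Ce^{\pi|t|/2}\,\mathcal I_s(W).$$

Let $\beta=2\sqrt{ab}/(a+b)$, and let $k$ be one of $\beta$, $\beta a/(a+b)$ and $\beta b/(a+b)$. As a function of $u=\log(a/b)$, each is holomorphic for $|\mathrm{Im}\,u|<\pi$ and is $O(e^{-|\mathrm{Re}\,u|/2})$ for $|\mathrm{Im}\,u|\le3\pi/4$. Shifting the Fourier contour gives $k=\int(a/b)^{it}\hat k(t)\,dt$ with $|\hat k(t)|\le Ce^{-3\pi|t|/4}$. Therefore $k[D_+]=\int\hat k(t)S^{it}D_+S^{-it}dt$, and
$$\|k[D_+]W\|_2\le C\,\mathcal I_s(W).\tag{7}$$
Also, $\hat\beta(t)=1/\cosh(\pi t)>0$, so $\beta[\cdot]$ preserves positive semidefiniteness.

*Step 3: construction.* Set $U_\pm=S^{1/2}D_\pm S^{1/2}$ if $s=1$, and $U_\pm=S\,\beta[D_\pm]\,S$ if $s=2$. Then $U_\pm\ge0$ and $U_+-U_-=\beta^{2s-1}[H]$. Define
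$$k_1=\frac{\sqrt a-\sqrt b}{(\sqrt a+\sqrt b)(a+b)^2},\qquad k_2=(1+\beta+\beta^2)k_1,\qquad Y_s=\tfrac1{a(a+b)}[U_+]+k_s[H].$$
For $a,b>0$, the kernel $k_s$ is real and antisymmetric, and $(a^2-b^2)k_s=1-\beta^{2s-1}$. An entrywise calculation gives
$$Y_s+Y_s^\dagger=S^{-1}U_+S^{-1}\ge0,\qquad NY_s+Y_s^\dagger N=H+U_-\ge H.$$
It also gives
$$SY_1=\tfrac12\beta[D_+]+(ak_1)[H],\qquad Y_2=\tfrac{\beta b}{a+b}[D_+]+k_2[H],\qquad Y_2^\dagger=\tfrac{\beta a}{a+b}[D_+]-k_2[H].$$
For $\mathrm{Re}\,b\ge0$ we have $|\beta|\le\sqrt2$, $|ak_1|\le|a+b|^{-1}$ and $|k_2|\le5|a+b|^{-2}$. The norm bounds now follow from (6) and (7). ∎

We will use the following consequence. If $\lambda,\Theta\ge0$ and $N\lambda+\Theta=F$, then
$$\mathrm{Tr}(H\lambda)\le2\,\mathrm{Re}\,\mathrm{Tr}(Y_s^\dagger N\lambda)\le2\,\mathrm{Re}\,\mathrm{Tr}(Y_s^\dagger F).\tag{8}$$

### D. Two Lemmas on Regret

The first lemma is a version of the standard stability argument for regularized leaders.

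**Lemma 4.** *Suppose that $\Psi_0$ and $\Psi_n-\Psi_{n-1}$ are convex, with values in $[0,\alpha_0]$ and $[0,\alpha_n]$ respectively. Suppose that for all $w,w'\in\mathcal W$, the function $\varphi(u)=\Psi_{n-1}(w+u(w'-w))$ is smooth on $[0,1]$ and*
$$f_n(w)-f_n(w')\le\Big(b_n\int_0^1\varphi''(u)\,du\Big)^{1/2}+e_n.\tag{9}$$
*Then*
$$\mathrm{Reg}:=\sum_{n=1}^Tf_n(w_{n-1})-\min_{w\in\mathcal W}\sum_{n=1}^Tf_n(w)\le\alpha_0+\sum_{n=1}^T(2\alpha_n+b_n+2e_n).$$

*Proof.* Let $F_n$ be the objective in (2), and take $w=w_{n-1}$ and $w'=w_n$. Both $F_{n-1}-\Psi_{n-1}$ and $F_n-\Psi_{n-1}$ are convex. Optimality of the two endpoints therefore gives
$$F_{n-1}(w')-F_{n-1}(w)\ge\varphi(1)-\varphi(0)-\varphi'(0),$$
$$F_n(w)-F_n(w')\ge\varphi(0)-\varphi(1)+\varphi'(1).$$
Put $s_n=f_n(w_{n-1})-f_n(w_n)$. Adding the two inequalities yields $\int_0^1\varphi''\le s_n+\alpha_n$. Then (9) and $\sqrt{xy}\le(x+y)/2$ give $s_n\le\alpha_n+b_n+2e_n$.

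Also, $F_n(w_n)\ge F_{n-1}(w_{n-1})+f_n(w_n)$. Summing over $n$ shows that, for any $w\in\mathcal W$,
$$\sum_{n=1}^Tf_n(w_n)\le F_T(w_T)\le\sum_{n=1}^Tf_n(w)+\sum_{n=0}^T\alpha_n.$$
Adding the bounds on $s_n$ proves the lemma. ∎

The regularizer $\Psi_{n-1}$ does not involve $\rho_n$, and the next lemma compensates for this. Put $\omega_n=\mathrm{Tr}(\Omega_n-\Omega_{n-1})$. We have $\Omega_n\ge\Omega_{n-1}$, $0\le\omega_n\le1$ and $\mathrm{Tr}\,\Omega_0=1$.

**Lemma 5.** *There is a nonzero $\rho_n'\ge0$ with $\mathrm{Tr}\rho_n'\le1$, $\|\Omega_{n-1}^{-1/2}\rho_n'\|_2^2\le2\omega_n$ and $\|\rho_n-\rho_n'\|_1\le3\omega_n$.*

*Proof.* Since $\rho_n^2=\Omega_n^2-\Omega_{n-1}^2$,
$$\|\Omega_n^{-1/2}\rho_n\|_2^2=2\omega_n-\|(\Omega_n-\Omega_{n-1})\Omega_n^{-1/2}\|_2^2\le2\omega_n.$$
The matrix $V=\Omega_{n-1}^{1/2}\Omega_n^{-1/2}$ is an invertible contraction. Hence $\rho_n'=V\rho_nV^\dagger$ is nonzero and satisfies the first two bounds.

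From $\Omega_n^{1/2}\ge\Omega_{n-1}^{1/2}$ we get $\|\Omega_n^{1/2}-\Omega_{n-1}^{1/2}\|_2^2\le\omega_n$. Therefore
$$\|\rho_n-\rho_n'\|_1\le2\|(I-V)\rho_n\|_1\le2\|\Omega_n^{1/2}-\Omega_{n-1}^{1/2}\|_2\,\|\Omega_n^{-1/2}\rho_n\|_2\le3\omega_n.\qquad∎$$

### E. Regret of the Three Rules

Fix $n$ and $w,w'\in\mathcal W$, and write $\Omega=\Omega_{n-1}$.

For rules (a) and (b), let $(m,N,A)$ be the class-$c_n$ component of $w+u(w'-w)$. Dots denote derivatives in $u$. Let $\lambda=\rho_n'+\tau$ attain $\psi(N-A,\rho_n')$. This value is concave and Lipschitz in $u$, with derivative $\mathrm{Tr}((\dot N-\dot A)\lambda)$ almost everywhere. Lemmas 2 and 5 give
$$f_n(w)-f_n(w')\le30\omega_n+\int_0^1\Gamma\,du,\qquad\Gamma=\dot m+\mathrm{Tr}((\dot N-\dot A)\lambda).$$
By Jensen's inequality, a pointwise bound $\Gamma\le\sqrt{b_n\varphi''}+e$ implies (9) with $e_n=30\omega_n+e$. Below, $R_\mu$ and $\mathcal I_s$ are formed from $N$ and $H=\dot N$.

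**Rule (a).** Here $A=0$. Apply Lemma 3 to $\tilde N=N+\kappa I$. Lemma 2 gives $\|\tilde N^{-1/2}B\|_\infty\le1$, so (4) and (8) yield
$$\mathrm{Tr}(\dot N\lambda)\le2\|\tilde N^{1/2}Y_1\Omega^{1/2}\|_2\,\|\rho_n'\Omega^{-1/2}\|_2\le C\sqrt{\omega_n}\;\mathcal I_1(\Omega^{1/2}).$$

The integral representation of fractional powers gives
$$h(y)=\frac{\sin\pi\theta}\pi\int_0^\infty\frac{y^2\mu^{\theta-1}-y\mu^{-\theta}}{y+\mu}\,d\mu.$$
The integrand equals $(\mu^{1+\theta}+\mu^{1-\theta})/(y+\mu)$ plus an affine function of $y$. Since $\ddot R_\mu=2R_\mu\dot NR_\mu\dot NR_\mu$, it follows that
$$\mathcal H:=\frac{d^2}{du^2}\mathrm{Tr}(\Omega h(N))=\frac{2\sin\pi\theta}\pi\int_0^\infty(\mu^{1+\theta}+\mu^{1-\theta})\,\|R_\mu^{1/2}\dot NR_\mu\Omega^{1/2}\|_2^2\,d\mu.$$
The same formula proves convexity for every positive semidefinite weight in place of $\Omega$.

We have $\int_0^\infty(\mu^{1+\theta}+\mu^{1-\theta})^{-1}d\mu=\pi/(2\theta)$, and $\sin\pi\theta\ge2\theta$ because $\theta\le1/2$. Cauchy–Schwarz therefore gives $\mathcal I_1(\Omega^{1/2})^2\le C\mathcal H/\theta^2$. Since $\varphi''\ge\mathcal H/\theta+2\sqrt T\dot m^2$, condition (9) holds with
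$$b_n=C(\omega_n/\theta+T^{-1/2}),\qquad e_n=30\omega_n.$$

Finally, $\sum_cm_c\le1$ and $\sum_cN_c\le I$. By operator concavity and monotonicity,
$$0\le-\sum_ch(N_c)\le\sum_cN_c^{1-\theta}\le K^\theta I\le2I.$$
We may thus take $\alpha_0=2/\theta+\sqrt T$ and $\alpha_n=2\omega_n/\theta$. Lemma 4 yields
$$\mathrm{Reg}\le C\log(2K)\,(\mathrm{Tr}\,\Omega_T+\sqrt T).\tag{10}$$

**Rule (b).** Since $\|\tau\|_1\le2$, interpolation gives $\|\tau\|_2^2\le\|\tau\|_1^{2-q}\|\tau\|_p^q\le4/r^2$. Equation (4) reads
$$(N+\kappa I)\lambda+\Theta=(A+B)\rho_n'+A\tau.$$
Apply (8) to $N+\kappa I$ with $s=2$, and bound $\mathrm{Tr}(\dot A\lambda)$ by Cauchy–Schwarz. Using $\|A+B\|_\infty\le4$, we obtain
$$\Gamma\le|\dot m|+C\sqrt{\omega_n}\big(\mathcal I_2(\Omega^{1/2})+\|\dot A\Omega^{1/2}\|_2\big)+\frac Cr\big(\mathcal I_2(A)+\|\dot A\|_2\big).\tag{11}$$

Define $\mathcal J(W)=\int_0^T\|R_\mu^{1/2}\dot NR_\mu W\|_2^2\,d\mu$. The constraint $N\ge I/(KT)$ gives $\int_0^T\|R_\mu\|_\infty d\mu\le\Lambda$, and we have $\|\dot N\|_\infty\le1$. Splitting $\mathcal I_2$ at $\mu=T$ yields
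$$\mathcal I_2(W)\le\sqrt{\Lambda\,\mathcal J(W)}+\|W\|_2/T.\tag{12}$$

Since $g(N)=\int_0^TR_\mu\,d\mu$, the second derivative of $\mathrm{Tr}(\Omega g(N))$ is $2\mathcal J(\Omega^{1/2})$. Moreover,
$$\frac{d^2}{du^2}\mathrm{Tr}(AR_\mu A)=2\|R_\mu^{1/2}(\dot A-\dot NR_\mu A)\|_2^2\ge\|R_\mu^{1/2}\dot NR_\mu A\|_2^2-2\|R_\mu\|_\infty\|\dot A\|_2^2.$$
Hence $\mathrm{Tr}[A(g(N)+2\Lambda I)A]$ has second derivative at least $\mathcal J(A)+2\Lambda\|\dot A\|_2^2$. These calculations establish the convexity required in Lemma 4. As $\Lambda\ge1$, they also show that
$$\sqrt K\varphi''\ge\mathcal J(\Omega^{1/2})+\|\dot A\Omega^{1/2}\|_2^2+\sqrt T\,\dot m^2+\frac{\sqrt T}{r^2}\big(\mathcal J(A)+\|\dot A\|_2^2\big).$$

Combine this with (11) and (12), using $\|\Omega^{1/2}\|_2\le\sqrt T$ and $\|A\|_2\le r$. Condition (9) follows with
$$b_n=C\sqrt K\Lambda\,(\omega_n+T^{-1/2}),\qquad e_n=30\omega_n+CT^{-1/2}.$$
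Since $0\le g(N_c)\le\Lambda I$, we may take $\alpha_0=C\Lambda\sqrt{KT}$ and $\alpha_n=2\sqrt K\Lambda\omega_n$. With $\Lambda\le2\log(KT)$, Lemma 4 yields
$$\mathrm{Reg}\le C\sqrt K\log(KT)\,(\mathrm{Tr}\,\Omega_T+\sqrt T).\tag{13}$$

**Rule (c).** Let $H$ be the difference between the class-$c_n$ elements of $w'$ and $w$. Every admissible perturbation has $\|\tau\|_2\le\eta/\sqrt d$. By Lemma 5,
$$f_n(w)-f_n(w')\le\sqrt{2\omega_n}\,\|H\Omega^{1/2}\|_2+3\omega_n+\eta\|H\|_2/\sqrt d.$$
We also have $\varphi''\ge2\|H\Omega^{1/2}\|_2^2+2\eta\sqrt T\|H\|_2^2/d$. Thus (9) holds with $b_n=\omega_n+\eta/\sqrt T$ and $e_n=3\omega_n$. Since $\sum_c\Pi_c^2\le I$, we may take $\alpha_0=1+\eta\sqrt T$ and $\alpha_n=\omega_n$. Lemma 4 yields
$$\mathrm{Reg}\le C(\mathrm{Tr}\,\Omega_T+\eta\sqrt T).\tag{14}$$

### F. From Regret to Generalization

The parameter $w_{n-1}$ depends only on the first $n-1$ examples. By convexity and the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
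$$L_{p,\epsilon}(\widehat\Pi)\le\frac1T\sum_{n=1}^T\ell_{p,\epsilon}(\Pi(w_{n-1}),\rho_n,c_n)+\sqrt{\frac{\log(2/\delta)}{2T}}.$$
By (1) and Lemma 1, the average on the right is at most $\min_\Pi\widehat L_{p,\epsilon}(\Pi)+(\mathrm{Reg}+1)/T$. For rule (c), this holds by definition.

Let $\Xi=\mathrm{Tr}(\sum_n\rho_n^2)^{1/2}$, so that $\mathrm{Tr}\,\Omega_T\le1+\Xi$. Concavity gives $\mathbb E\,\Xi\le\sqrt{T2^{I_2}}$. Changing one example changes $\Xi$ by at most $1$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\Xi\le\sqrt{T2^{I_2}}+\sqrt{T\log(2/\delta)/2}.$$
On this event, $\mathrm{Tr}\,\Omega_T+\sqrt T\le CT\mathcal B_0$. Substituting into (10), (13) and (14) and taking a union bound proves Theorem 2. ∎

## Appendix B. Proof of Theorem 3

With probability at least $1-\delta$, all POVMs satisfy $\mathcal G_{p,\epsilon}\le2\mathcal R+\sqrt{2\log(2/\delta)/T}$ [14, Thm. 26.5]. Here
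$$\mathcal R=\frac1T\,\mathbb E\sup_\Pi\sum_n\sigma_n\ell_{p,\epsilon}(\Pi,\rho_n,c_n),$$
and the $\sigma_n$ are independent uniform signs.

As observed in [1], Assumption 1 makes the positivity constraint redundant. The loss therefore equals $1-\mathrm{Tr}(\Pi_c\rho)+v_c(\Pi)$, where $v_c\ge0$ does not depend on $\rho$.

For the linear term, let $M_c=-\sum_{n:c_n=c}\sigma_n\rho_n$. Operator monotonicity gives $M_c\le(\sum_jM_j^2)^{1/2}$, so
$$\sum_c\mathrm{Tr}(\Pi_cM_c)\le\mathrm{Tr}\Big(\sum_jM_j^2\Big)^{1/2}.$$
Since $\mathbb E\sum_jM_j^2=T\,\mathbb E\rho(x)^2$, concavity bounds the expectation of the right side by $\sqrt{T2^{I_2}}$.

For the remaining term, Cauchy–Schwarz over the classes gives
$$\mathbb E\sup_\Pi\sum_n\sigma_nv_{c_n}(\Pi)\le\sqrt T\,\sup_\Pi\|v(\Pi)\|_2.$$
If $p=1$, then $v_c\le\frac\epsilon2\|\Pi_c\|_\infty$, so $\|v\|_2\le\frac\epsilon2\sqrt{\min\{K,d\}}$. If $p=\infty$, then $v_c\le\epsilon\,\mathrm{Tr}\,\Pi_c$, so $\|v\|_2\le\epsilon d$. Adding the two terms proves the theorem. ∎

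## Appendix C. Proof of Theorem 4

We encode the set of sampled inputs in a Reed–Muller codeword. The codeword defines a measurement that resists the attack only on those inputs.

### A. Construction

Let $\mathbb F$ be the field with $\nu$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The homogeneous polynomials of degree $\nu-1$ form an $n$-dimensional space of functions on $\mathbb F^l$. Hence they take arbitrary prescribed values on some set $U$ of $n$ nonzero points.

In $\mathbb F$, the sum $\sum_tt^j$ is $0$ for $0\le j<\nu-1$ and is $1$ for $j=\nu-1$. Every such polynomial $f$ therefore satisfies
$$\sum_{t\in\mathbb F}f(z+tu)=f(u).\tag{15}$$

Consider the space of dimension $D=2\nu^l$ with basis $|z,j\rangle$, where $z\in\mathbb F^l$ and $j\in\{0,1\}$. For $u\in U$, choose a permutation $\pi_u$ of $\mathbb F^l$ whose cycles are the lines in direction $u$. Define two Hermitian unitaries:

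- $V_u$ exchanges $|z,1\rangle$ and $|\pi_uz,0\rangle$ for every $z$;
- $W|z,j\rangle=\chi(f(z))\,|z,1-j\rangle$.

The projection $P_u=(I+V_u)/2$ has rank $D/2$, and $\mathrm{Tr}(P_uW)=0$. For each line and each $j$, the product $V_uW$ acts as a signed cycle of length $\nu$. By (15),
$$(V_uW)^\nu=\chi(f(u))\,I.\tag{16}$$

Let the input $(u,c)$ be uniform on $U\times\{1,2,3\}$, with label $c$. On $\mathbb C^4\otimes\mathbb C^D$, with blocks indexed by $0,1,2,3$, let $J_c$ project onto the two blocks other than $0$ and $c$. Set
$$\rho(u,c)=\frac{2|0\rangle\langle0|\otimes P_u+J_c}{3D}.$$
Then $d=4D$ and $\mathrm{Tr}\rho^2=4/(9D)$, so $2^{I_2}\le16/9$.

Given the training set, choose $f$ so that, on $U$, $\chi(f(u))=-1$ exactly at the sampled points. With $(s_1,s_2,s_3)=(1,-1,0)$ and $t=(1+\nu^{-2})/2$, define the POVM
$$\Pi_c=|0\rangle\langle0|\otimes E_c+\tfrac12J_c,\qquad E_c=\tfrac13(I+s_ctW).$$
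Its clean success probability is $4/9$ on every input. Moving weight $\epsilon/2$ from the range of $J_c$ to block $c$ shows that its adversarial loss is always at least $L^*=5/9+\epsilon/4$.

### B. Sampled Inputs

By (16), the eigenvalues of $V_uW$ are $\nu$-th roots of $-1$. Since $\nu$ is even, every unit vector $v$ in the range of $P_u$ satisfies
$$|\langle v|W|v\rangle|=|\mathrm{Re}\langle v|V_uW|v\rangle|\le\cos(\pi/\nu)\le1-4/\nu^2.$$

Let $P'$ project onto the range of $E_c^{1/2}P_u$, and put $E'=E_c^{1/2}P'E_c^{1/2}$. Then $0\le E'\le E_c$ and $P_uE'P_u=P_uE_cP_u$. Its norm is
$$\|E'\|_\infty=\max_{v}\frac{\langle v|E_c^2|v\rangle}{\langle v|E_c|v\rangle},$$
where $v$ runs over unit vectors in the range of $P_u$.

For $c=3$, this ratio is $1/3$. Otherwise, with $y=s_c\langle v|W|v\rangle$, it equals $(1+t^2+2ty)/(3+3ty)$. It is at most $1/2$ precisely when $2t^2+ty\le1$. This holds because $2t^2+t\le1+2/\nu^2$ and $t(1-y)\ge2/\nu^2$.

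Hence $B=|0\rangle\langle0|\otimes E'+J_c/2$ satisfies $0\le B\le I/2$, $B\le\Pi_c$ and $\mathrm{Tr}(B\rho)=4/9$. Every admissible $\lambda$ then has
$$\mathrm{Tr}(\Pi_c\lambda)\ge\mathrm{Tr}(B\lambda)\ge4/9-\epsilon/4.$$
Thus $\widehat L_{1,\epsilon}(\Pi)=L^*$.

### C. Unsampled Inputs

Let $c\in\{1,2\}$. Each signed cycle now has all $\nu$-th roots of unity as eigenvalues. For each line, choose an eigenvector $v_0$ of $V_uW$ with eigenvalue $s_c$, supported on that line and on $j=0$. Then $v=v_0+V_uv_0$ is nonzero and satisfies $V_uv=v$ and $Wv=s_cv$.

These $\nu^{l-1}$ orthogonal vectors, placed in block $0$, are eigenvectors of $\rho(u,c)$ with total weight $1/(3\nu)$. On them, $\Pi_c$ has eigenvalue $1/2+1/(6\nu^2)$. The adversary can take weight $\epsilon/(2\nu)$ from these vectors, take the rest of $\epsilon/2$ from the range of $J_c$, and move all of it to block $c$. The resulting loss is $L^*+\epsilon/(12\nu^3)$.

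At least half of $U$ is unsampled, so these inputs have probability at least $1/3$. This proves $\mathcal G_{1,\epsilon}(\Pi)\ge\epsilon/(36\nu^3)$.

### D. The Optimal Population Risk

Replacing $t$ by $0$ gives a POVM with risk $L^*$. For the converse, let the adversary move weight $\epsilon/4$ uniformly from each block of $J_c$ to block $c$.

The three class-averaged states then agree on block $0$, where they have weight $1/3$. On every other block, each is at most $(1/3-\epsilon/4)I/D$, because $\epsilon\le1/3$. Any POVM therefore succeeds with probability at most
$$\tfrac13\big[\tfrac13+3(\tfrac13-\tfrac\epsilon4)\big]=1-L^*.$$
Hence $\min_{\Pi'}L_{1,\epsilon}(\Pi')=L^*$. ∎

## Appendix D. Proof of Theorem 5

We reduce to a classical problem and apply Assouad's method. Take $\rho(x)=|x\rangle\langle x|$ for $x\in\{1,\dots,d\}$, and put $n=d-2$. Inputs $1$ and $2$ each have probability $1/4$ and carry labels $1$ and $2$ respectively. Every other input has probability $1/(2n)$ and
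$$P(c=1\mid x)=\frac{1+\beta\sigma_x}2,\qquad\sigma_x\in\{\pm1\},\qquad\beta=\tfrac12\min\{1,\sqrt{n/T}\}.$$
Here $2^{I_2}=(1+\sqrt{n/2})^2$, which lies between $n/2$ and $3n$.

Let $s=\epsilon/2$ if $p=1$, and $s=\epsilon$ if $p=\infty$. For a POVM $\Pi$, let $e_1,e_2$ be its clean errors on inputs $1$ and $2$. Let $L'(\Pi)$ be the contribution of the other inputs to its clean risk. The adversary can move weight $s$ to whichever of $|1\rangle,|2\rangle$ has the opposite label. Since $s\le1/5$,
$$L_{p,\epsilon}(\Pi)\ge(1-s)\Big(L'(\Pi)+\frac{e_1+e_2}4\Big)+s(1-e_1-e_2)\ge(1-s)L'(\Pi)+s.$$
The diagonal Bayes classifier attains the right side, because every attack leaves $\langle x|\lambda|x\rangle\ge1-s$. The adversarial excess risk of $\Pi$ is therefore at least
$$\frac45\cdot\frac\beta{2n}\sum_{x\ge3}\Big|\langle x|\Pi_1|x\rangle-\frac{1+\sigma_x}2\Big|.$$

The laws of $\mathcal T$ for two sign vectors that differ in one coordinate have Kullback–Leibler divergence
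$$\frac T{2n}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{2T\beta^2}n\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random signs and $\Pi=\widehat\Pi$, each absolute value in the sum thus has expectation at least $1/4$. Some choice of signs therefore gives expected excess risk at least $\beta/10$. The bound $2^{I_2}\le3n$ completes the proof. ∎
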